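\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{Sl}{Corollary}
\newtheorem{Statement}{Statement}

\newcommand{\conv}{\mathop{\rm conv}\nolimits}
\newcommand{\Vol}{\mathop{\rm Vol}\nolimits}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf On the $k$-convexity of random points in~the~$d$-dimensional spherical layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study independent uniform points in a spherical layer of dimension $d\ge3$. A set is $k$-convex if any $k$ or fewer of its points span a face of its convex hull. Sidorov estimated how many random points remain $1$-convex with high probability. We improve his estimate by a factor of order $d^{3/4}$ and extend it to every $k\le d$. For $2\le k\le d$ the new estimate is optimal up to an absolute constant factor, whatever the dimension and the thickness of the layer. For fixed $k\ge2$ and $d\to\infty$ we also find the limit law. For example, $2$-convexity is lost when the number of points has order $d\,(5/4)^{d/2}$.
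\end{abstract}

\section{Introduction}

A finite set in $\R^d$ is \emph{$k$-convex} if each of its subsets with at most $k$ elements is the vertex set of a face of its convex hull. Thus $1$-convexity says that every point is a vertex, and $k$-convexity adds that the hull is $k$-neighbourly.

Write $B_d$ for the Euclidean unit ball and $\gamma_d$ for its volume. For $0\le r<1$, let $X_1,\ldots,X_n$ be independent uniform points of the layer $B_d\setminus rB_d$, and let $A_{n,k}$ be the event that they form a $k$-convex set.

Improving on Gorban and Tyukin \cite{GT}, Sidorov \cite{S} proved that $P(A_{n,1})>1-\alpha$ if $n<\sqrt{\alpha2^d(1-r^d)}$. Sidorov and Zolotykh \cite{SZ} relaxed this condition to
\begin{equation}\label{old}
n<\sqrt{\alpha2^d}.
\end{equation}
Bounds for the stronger property of Fisher separability are given in \cite{GGT}; they have order $2^{d/2}$ for the ball and are exponentially larger for $r$ close to $1$. For the ball, B\'ar\'any and F\"uredi \cite{BF} placed the threshold of $1$-convexity between $d^{-\varepsilon}2^{d/2}$ and $d^{3/4+\varepsilon}2^{d/2}$, and they also studied $k$-convexity. Donoho and Tanner \cite{DT} showed that $n$ Gaussian points are $k$-convex with high probability if $k<(1-\varepsilon)d/(2e\log(n/d))$, provided that $n/d\to\infty$ and $\log n=o(d)$. The last restriction excludes the threshold for fixed $k$. We know of no matching bounds for any fixed $k\ge2$, even in the ball.

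Here we determine the threshold up to an absolute constant for all $d\ge3$, $2\le k\le d$ and $0\le r<1$, and asymptotically for fixed $k\ge2$. For $k=1$ we improve (\ref{old}) for all $d\ge3$ and all $r$, but we do not claim optimality in this case.

\section{Main result}

Put
$$
\lambda=\frac{k^k}{(k-1)^{k-1}},\qquad \kappa=\lambda+1,\qquad q=1+\frac1\lambda,\qquad
N=N(d,k)=k\Bigl(\frac dk\Bigr)^{\sigma}q^{d/2},
$$
where $\sigma=\frac{3(\kappa-k)+1}{2\kappa}$ for $k\ge2$, and $\lambda=1$, $\sigma=\frac34$ for $k=1$. For instance, $N(d,1)=d^{3/4}2^{d/2}$ and $N(d,2)=d\,(5/4)^{d/2}$. Note that $2k\le\lambda<ek$ for $k\ge2$.

\begin{Th}
There are absolute constants $c,C>0$ such that for all $d\ge3$, $0\le r<1$ and $n\ge1$:
\begin{enumerate}
\item[\rm 1.] $\displaystyle 1-P(A_{n,1})\le\frac{2e}{\sqrt{2\pi}}\cdot\frac{n(n-1)}{(d-1)^{3/2}\,2^d}$;
\item[\rm 2.] $1-P(A_{n,k})\le(Cn/N)^\kappa$, if $1\le k\le d$;
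\item[\rm 3.] $P(A_{n,k})\le2e^{-cn/N}$, if $2\le k\le d$.
\end{enumerate}
\end{Th}

The idea is that near the threshold the hull behaves like a ball of radius about $\kappa^{-1/2}$, and $k$-convexity is lost when some $k$ points span a simplex meeting this ball. We project along a candidate face, as is done for beta polytopes in \cite{KTZ}.

Below, $c$, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line. We write $t_+=\max(t,0)$ and $D=d/k$. The points are almost surely in general position, so $P(A_{n,k})=1$ for $n\le d+1$. Let $n\ge d+2$, and put $m=d-k+1$, $\ell=n-k$.

Let $V$ be the linear subspace parallel to the affine hull of $X_1,\ldots,X_k$. The orthogonal projection onto $V^\perp\cong\R^m$ sends these $k$ points to a single point $Z$. Let $H=|Z|$, and let $K$ be the convex hull of the projections of the other $\ell$ points. By the separation theorem,
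\begin{equation}\label{face}
X_1,\ldots,X_k\ \text{do not span a face}\iff Z\in K.
\end{equation}
Given $V$, the point $Z$ and the polytope $K$ are independent and rotation invariant, and their laws in $\R^m$ do not depend on $V$. We describe these laws in three statements.

Let $\xi$ be the first coordinate of $X_1$, with density $f$ and distribution function $F$, and let $\mu(t)=\E(\xi\mid\xi>t)$. With $s(t)=\sqrt{(r^2-t^2)_+/(1-t^2)}$ we have, for $|t|<1$,
\begin{equation}\label{f}
f(t)=\frac{\gamma_{d-1}}{\gamma_d}(1-t^2)^{\frac{d-1}2}\,\frac{1-s(t)^{d-1}}{1-r^d},\qquad
\frac{\gamma_{d-1}}{\gamma_d}\sim\sqrt{\frac d{2\pi}},
\end{equation}
\begin{equation}\label{s}
\frac23\le\frac{1-s(t)^{d-1}}{1-r^d}\le\frac{1-s(t)^d}{1-r^d}\le\frac1{1-t^2}.
\end{equation}
The first inequality in (\ref{s}) follows from $s(t)\le r$. The last follows by comparing the values of the concave function $1-(1-u)_+^{d/2}$ at $u=0$, $1-r^2$ and $(1-r^2)/(1-t^2)$.

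\begin{Statement}
For $|t|<1$,
$$
(1-F(t))\,\mu(t)\le\frac{e}{\sqrt{2\pi(d-1)}}\bigl(1-\mu(t)^2\bigr)^{\frac{d-1}2}.
$$
\end{Statement}
\textsc{Proof.} Write $\xi=|X_1|\eta$. Here $\eta$ is independent of $|X_1|$ and has the log-concave density $a_d(1-y^2)^{(d-3)/2}$, with $a_d=\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{(d-1)/2\pi}$. Let $u=1-F(t)$ and $\mu=\mu(t)>0$. Choose $t'$ with $P(\eta>t')=u$ and put $\mu'=\E(\eta\mid\eta>t')$. The function $R\mapsto\E(R\eta-t')_+$ is even and convex, so
$$
u\mu\le ut'+\E(\xi-t')_+\le ut'+\E(\eta-t')_+=u\mu'.
$$
A log-concave random variable exceeds its mean with probability at least $1/e$ (Gr\"unbaum's inequality, see \cite{LV}). Applied to $\eta$ conditioned on $\eta>t'$, this gives
$$
\frac ue\le P(\eta\ge\mu')\le P(\eta\ge\mu)\le\frac{a_d}\mu\int_\mu^1y(1-y^2)^{\frac{d-3}2}dy
=\frac{a_d(1-\mu^2)^{\frac{d-1}2}}{(d-1)\mu},
$$
as required. \eop

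We shall use the Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{SW}. It says that integration over $j+1$ points of $\R^p$ amounts to integration over $j$-flats and then over $j+1$ points of the flat, with a weight proportional to $\Delta^{p-j}$. Here $\Delta$ is the $j$-volume of the simplex spanned by the points. For hyperplanes, parametrized by a unit normal and a distance $t>0$, the weight is $(p-1)!\,\Delta$.

For a fixed unit vector $e_1\in\R^m$ let $\rho=\max(\{0\}\cup\{t>0:te_1\in K\})$. Then $\E\Vol(K)\le\gamma_m\E\rho^m$. Let $T$ be the $m$-th largest of $\ell$ independent copies of $\xi$. The variable $U=1-F(T)$ has the ${\rm Beta}(m,\ell-m+1)$ distribution, so
\begin{equation}\label{U}
\E U^{-j}=\prod_{i=1}^j\frac{\ell+1-i}{m-i}\qquad(j=1,\ldots,m-1).
\end{equation}
The next proof uses the classical integration over facets \cite{Ef}; a related volume formula for beta distributions appears in \cite{KTT}.

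\begin{Statement}
If $m\ge2$, then
$$
\E\rho^m=\E\bigl[T_+\mu(T)^{m-1}\bigr],\qquad
\E\rho^{m+2}\le\E\Bigl[T_+\mu(T)^{m-1}\Bigl(T^2+\frac{2(1-T^2)}{m+1}\Bigr)\Bigr].
$$
\end{Statement}
\textsc{Proof.} A projected point has a density $p(|x|^2)$ on $\R^m$, whose one-dimensional marginal is $f$. Let $\E_t$ refer to independent points $y_1,\ldots,y_m\in\R^{m-1}$ with density $p(t^2+|y|^2)/f(t)$ and to an independent uniform point $w$ of the simplex $\{w_i\ge0,\ \sum_{i=1}^m w_i=1\}$.

Split $\conv(K\cup\{0\})$ into cones over those facets of $K$ that have the origin on their inner side. This shows that $\gamma_m\E\rho^{m+2j}$ is the expected sum, over these facets, of $\frac tm\int|x|^{2j}dx$, where $t$ is the distance from the origin to the hyperplane of the facet. By the Blaschke--Petkantschin formula,
\begin{equation}\label{BP}
\E\rho^{m+2j}=\binom\ell m(m-1)!\int_0^1tF(t)^{\ell-m}f(t)^m\,
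\E_t\Bigl[\Delta^2\Bigl(t^2+\Bigl|\sum w_iy_i\Bigr|^2\Bigr)^j\Bigr]dt.
\end{equation}
Let $v^2$ be the variance of a coordinate of $y_1$, and let $\bar p(u)=\frac12\int_u^\infty p$. Integration by parts in that coordinate gives
$$
f(t)v^2=\int_{\R^{m-1}}\bar p(t^2+|y|^2)\,dy=\int_t^1uf(u)\,du=(1-F(t))\mu(t).
$$
The vectors $\hat y_i=(1,y_i/v)$ have identity second moment matrix, and $(m-1)!\,\Delta=v^{m-1}|\det(\hat y_1,\ldots,\hat y_m)|$. Hence $(m-1)!\,\E_t\Delta^2=mv^{2(m-1)}$. Since $T$ has density $m\binom\ell mF^{\ell-m}(1-F)^{m-1}f$, the case $j=0$ of (\ref{BP}) is the first claim.

Averaging over $y_3,\ldots,y_m$ shows that $\E_t(\Delta^2\mid y_1,y_2)$ is a positive multiple of the Gram determinant $|\hat y_1|^2|\hat y_2|^2-(1+\langle y_1,y_2\rangle/v^2)^2$. The part of this expression that is odd in $y_1$ equals $-2\langle y_1,y_2\rangle/v^2$, so $\E_t[\Delta^2\langle y_1,y_2\rangle]\le0$. Also $\E w_i^2=\frac2{m(m+1)}$ and $|y_i|^2\le1-t^2$. Therefore
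$$
\E_t\Bigl[\Delta^2\Bigl|\sum w_iy_i\Bigr|^2\Bigr]\le\frac{2(1-t^2)}{m+1}\,\E_t\Delta^2,
$$
and the case $j=1$ gives the second claim. \eop

For $k\ge2$ let $\nu$ be the probability measure on $(B_{k-1})^k$ with density proportional to $\Delta^m$. Put
$$
Q(s)=\nu(\min_i|y_i|\ge s),\qquad\beta=\frac{(k-1)(d+1)}2,\qquad
b=\frac{\Gamma(kd/2+1)}{\Gamma(m/2+1)\Gamma(\beta+1)}.
$$
For $D\ge100$ Stirling's formula gives
\begin{equation}\label{b}
b=\sqrt{\frac k{\pi d}}\,(k-1)^{-k/2}\lambda^{d/2}e^{O(k^2/d)}.
\end{equation}
For $r=0$ the following decomposition is due to Ruben and Miles \cite{RM}.

\begin{Statement}
Let $k\ge2$. Given $V$, the point $Z$ has on $B_m$ the density
$$
\frac b{\gamma_m}(1-|z|^2)^\beta\,\frac{Q(s(|z|))}{(1-r^d)^k}\le\frac b{\gamma_m}(1-|z|^2)^{\beta-k}.
$$
Given $V$ and $Z$, the points $y_i=(X_i-Z)/\sqrt{1-H^2}$, $i\le k$, have the law $\nu$ conditioned on $\min|y_i|\ge s(H)$.
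\end{Statement}
\textsc{Proof.} Apply the Blaschke--Petkantschin formula with $j=k-1$. The substitution $X_i=z+\sqrt{1-|z|^2}\,y_i$ produces $1-|z|^2$ to the power $(k-1)(m+k)/2=\beta$, and turns the layer into $s(|z|)\le|y_i|\le1$. The constant $b/\gamma_m$ is found by normalizing at $r=0$.

Under $\nu$, the conditional density of $y_i$ given the other points is proportional to $|h+\langle w,y\rangle|^m$ for some $h$ and $w$. Its integral over $B_{k-1}$ is even and convex in $h$, so for $0<s<1$
$$
\int_{sB_{k-1}}|h+\langle w,y\rangle|^mdy=s^d\int_{B_{k-1}}|h/s+\langle w,y\rangle|^mdy\ge s^d\int_{B_{k-1}}|h+\langle w,y\rangle|^mdy.
$$
Using this for each point in turn, we get $Q(s)\le(1-s^d)^k$. Now apply (\ref{s}). \eop

\textsc{Proof of Theorem 1, part 1.} Here $m=d$ and $Z=X_1$. In polar coordinates,
$$
P(X_1\in K)\le\E\frac{(\rho^d-r^d)_+}{1-r^d}\le\E\rho^d\le\E\mu(T)^d.
$$
As $\mu^2(1-\mu^2)\le1/4$, Statement 1 gives $\mu(T)^d\le e\,2^{1-d}/(U\sqrt{2\pi(d-1)})$. By (\ref{U}), $\E U^{-1}=(n-1)/(d-1)$. It remains to sum over the $n$ points. \eop

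\textsc{Proof of part 2.} By part 1 we may take $k\ge2$. If $D<100$, then $N=O(d)$, and the bound is trivial because $n\ge d+2$. Let $D\ge100$.

The function $\omega(x)=x(1-x)^\lambda$ has its maximum $\omega_*$ on $[0,1]$ at $x=1/\kappa$, and $\lambda\omega_*=q^{-\kappa}$. For real $\theta\in[\frac14,1]$ and $u,v\in[0,4k]$,
\begin{equation}\label{max}
x^{(\theta d-u)/2}(1-x)^{(\theta\lambda d-v)/2}\le e^{O(k)}k^{u/2}\omega_*^{\theta d/2}\qquad(0\le x\le1).
\end{equation}
Indeed, the left side equals $\omega(x)^{\theta d/2}x^{-u/2}(1-x)^{-v/2}$, and it is largest at the point $(\theta d-u)/(\theta\kappa d-u-v)$, which lies in $[\frac1{4k},\frac12]$.

Raise Statement 1 to the power $\lambda$, multiply by $\mu^{m-\lambda}$, and use (\ref{max}) with $x=\mu^2$, $\theta=1$, $u=k-1+\lambda$, $v=\lambda$. We obtain
\begin{equation}\label{mu}
\mu(T)^m\le e^{O(k)}k^{(k-1)/2}\omega_*^{d/2}\bigl(U\sqrt D\bigr)^{-\lambda}.
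\end{equation}
By (\ref{U}) with $j=\lceil\lambda\rceil$ and Jensen's inequality, $\E U^{-\lambda}\le(2n/d)^\lambda$. So Statement 2 yields
$$
\frac{\E\Vol(K)}{\gamma_m}\le e^{O(k)}k^{(k-1)/2}\omega_*^{d/2}\Bigl(\frac n{kD^{3/2}}\Bigr)^\lambda.
$$

Now take $\theta=(k-1)/\lambda\in[\frac14,\frac12]$, $u=\theta(k-1)$ and $v=k+1$ in (\ref{max}). This gives
$$
(1-|z|^2)^{\beta-k}\le e^{O(k)}\bigl(k^{(k-1)/2}\omega_*^{d/2}\bigr)^\theta|z|^{-\theta m}.
$$
Among sets of a given volume, the centered ball maximizes the integral of $|z|^{-\theta m}$. Hence $\gamma_m^{-1}\int_K|z|^{-\theta m}dz\le2(\Vol(K)/\gamma_m)^{1-\theta}$. We combine this with Statement 3, Jensen's inequality and (\ref{b}). Since $\lambda(1-\theta)=\kappa-k$,
$$
P(Z\in K)\le e^{O(k)}b\,k^{(k-1)/2}\omega_*^{d/2}\Bigl(\frac n{kD^{3/2}}\Bigr)^{\kappa-k}
\le e^{O(k)}\frac{q^{-\kappa d/2}}{\sqrt D}\Bigl(\frac n{kD^{3/2}}\Bigr)^{\kappa-k}.
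$$
By (\ref{face}) and $\binom nk\le(en/k)^k$, we conclude that $1-P(A_{n,k})\le e^{O(k)}(n/N)^\kappa$. \eop

\textsc{Proof of part 3.} It suffices to find $n_0\le CN$ with $P(A_{n_0,k})\le7/8$. Indeed, subsets of a $k$-convex set are $k$-convex, so independent blocks give $P(A_{n,k})\le(7/8)^{\lfloor n/n_0\rfloor}$. We find a simplex close to the origin by the truncated second moment method, and then cover one of its points by the hull of new points. Until the last step, $D\ge D_0$, where $D_0$ is a large absolute constant.

\emph{Step 1: parameters.} Define $x$ by
$$
(1-x)^{d/2}=kD^{3/2}/N=q^{-d/2}D^{3/2-\sigma}.
$$
Then $x<1/\kappa$ and $\kappa x=1+O(D^{-1}\log D)$, so $\frac14\le kx\le\frac12$. Put $\tau=(1-kx)/(k-1)$. For $j\le k$ let $\Sigma_j$ be the $j\times j$ matrix with diagonal entries $1$ and all other entries $-\tau$. Its eigenvalues lie in $[\frac14,2]$. Let
$$
L_j=-\frac d2\log\det\Sigma_j=-\frac d2\log\bigl[(1+\tau)^{j-1}(1-(j-1)\tau)\bigr].
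$$
As a function of real $j\in[0,k]$, the last expression vanishes at $0$ and has second derivative at least $d\tau^2/8\ge d/(32k^2)$. With $\bar\jmath=\min(j,k-j)$ it follows that
\begin{equation}\label{conv}
L_j\le\frac jkL_k-\frac{\bar\jmath D}{128}.
\end{equation}
Further, $\det\Sigma_k=\lambda x(1-x)^{k-1}=\lambda\omega(x)(1-x)^{k-\kappa}$. By Taylor's formula at $1/\kappa$, $d\log(\omega(x)/\omega_*)=O(d(\kappa x-1)^2)=O(k)$. Substituting the definitions of $x$ and $\sigma$, we get $(N/k)^ke^{-L_k}=e^{O(k)}\sqrt D$. Thus for any absolute constant $C_1\ge1$ there is $n=O(N)$ with
\begin{equation}\label{n}
(n/k)^ke^{-L_k}\ge C_1\sqrt d.
\end{equation}

\emph{Step 2: a change of measure.} Write $X_i=R_iG_i/|G_i|$, where the $G_i$ are independent standard Gaussian vectors, independent of the radii $R_i\le1$. Fix a $k$-set $I$ of indices. Let $P_*$ be the law of $(G_i)_{i\in I}$ under which the $d$ coordinate rows are independent $N(0,\Sigma_k)$ vectors. For $J\subseteq I$ with $|J|=j$, the likelihood ratio of $(G_i)_{i\in J}$ under $P_*$ and $P$ is $e^{L_j+\zeta_J}$. Here $\zeta_J$ is the sum, over the $d$ rows, of the quadratic form with matrix $\frac12({\rm Id}-\Sigma_j^{-1})$. It has $P_*$-mean zero, because $\Sigma_j$ has trace $j$.

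Decompose $G_i=\sqrt{u/k}\,y_0+\sqrt v\,y_i$ for $i\in I$, where $|y_0|=1$, $\sum_Iy_i=0$ and $\sum_I|y_i|^2=1$. Under $P_*$ the four objects $u$, $v$, $y_0$, $(y_i)_{i\in I}$ are independent, and the last two are uniform on their spheres. Moreover,
$$
\zeta_I=\frac{1-kx}{2k}\Bigl(\frac v{1-x}-\frac ux\Bigr)
=\frac{1-kx}2\Bigl(\frac{\chi^2_{(k-1)d}}{k-1}-\chi^2_d\Bigr)
$$
with independent chi-square variables. Consider the conditions
$$
{\rm(i)}\ \ 0\le\zeta_I\le1;\qquad\quad
{\rm(ii)}\ \ \sum_I\langle y_0,y_i\rangle^2\le\frac4d,\quad\sum_I\Bigl(|y_i|^2-\frac1k\Bigr)^2\le\frac8{kd}.
$$
By Chebyshev's inequality, $\chi^2_{(k-1)d}/(k-1)$ is within $2\sqrt d$ of $d$ with probability at least $1/2$. The density of $\chi^2_d$ is at least $c/\sqrt d$ within $3\sqrt d$ of $d$. So (i) has $P_*$-probability at least $c/\sqrt d$.

The first sum in (ii) has mean $1/d$. The variable $\frac k{k-1}|y_i|^2$ is the squared length of a $d$-dimensional projection of a uniform unit vector of $\R^{(k-1)d}$. Its variance is at most $2/((k-1)^2d)$, so the second sum has mean at most $2/(kd)$. Hence (ii) has $P_*$-probability at least $1/2$, and it is independent of (i).

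Suppose that (i) and (ii) hold, and put $S=(u+v)/k=\frac1k\sum_I|G_i|^2$. By (i), $u\le kxS\le S/2$. By (ii),
$$
\sum_I(|G_i|^2-S)^2\le\frac{8uv}k\cdot\frac4d+2v^2\cdot\frac8{kd}\le\frac{32kS^2}d.
$$
The inequality $\sqrt t\ge\frac12(1+t)-\frac12(t-1)^2$ now gives $\sum_I|G_i|\ge k\sqrt S(1-16/d)$. Also $|\sum_IG_i|=\sqrt{ku}\le k\sqrt{xS}$. Therefore
\begin{equation}\label{close}
\Bigl|\sum_IG_i\Bigr|\le h_0\sum_I|G_i|,\qquad h_0=\frac{\sqrt x}{1-16/d}.
\end{equation}

\emph{Step 3: the second moment.} For $0<j<k$ put $\eta_J=\zeta_J$ if $j\le k/2$, and $\eta_J=\zeta_J-\zeta_I$ otherwise. We have
$$
\Sigma_j^{-1}=\frac1{1+\tau}\Bigl({\rm Id}+\frac{\tau}{1-(j-1)\tau}\mathbf 1\mathbf 1^{\top}\Bigr).
$$
So the matrix of the form defining $\eta_J$ has entries $O(1/k)$. If $j\le k/2$, it is supported on $J\times J$. If $j>k/2$, its entries in $J\times J$ are $O((k-j)/k^2)$. In both cases its squared Hilbert--Schmidt norm is $O(\bar\jmath/k)$. Diagonalizing the form, we get $\E_*e^{\varepsilon\eta_J}\le e^{C\varepsilon^2\bar\jmath D}$ for $0<\varepsilon\le c$. Hence there is an absolute constant $c_0\in(0,1/256]$ with
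$$
P_*(\eta_J>\bar\jmath D/256+t)\le e^{-c_0(\bar\jmath D+t)}\qquad(t\ge0).
$$
Put
$$
\Xi=\sum_{j=1}^{k-1}\binom kje^{-c_0\bar\jmath D}\le2\bigl((1+e^{-c_0D})^k-1\bigr).
$$
If $k\le d^{2/3}$, then $\Xi\le1/d$, and we set $t_0=0$. If $k>d^{2/3}$, then $k/D>d^{1/3}$ and $\Xi\le2e^{k/D}$, and we set $t_0=2k/(c_0D)$. In either case $e^{-c_0t_0}\Xi\le1/d$.

Let $\mathcal E_I$ be the event that (i) and (ii) hold and that $\eta_J\le\bar\jmath D/256+t_0$ for all nonempty proper $J\subset I$. Then $P_*(\mathcal E_I)\ge c/\sqrt d$, and by (i)
$$
p:=P(\mathcal E_I)\ge ce^{-L_k}/\sqrt d.
$$
Let $I'$ be another $k$-set, with $J=I\cap I'$ of size $0<j<k$. Under $P$, the quotient $e^{L_k+\zeta_I}/e^{L_j+\zeta_J}$ has conditional mean $1$ given $(G_i)_{i\in I'}$. On $\mathcal E_I$ it is at least $e^{L_k-L_j-\eta_J}$. By Markov's inequality,
$$
P(\mathcal E_I\mid\mathcal E_{I'})\le e^{L_j-L_k+\bar\jmath D/256+t_0}.
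$$
The proportion of $k$-sets that meet a given one in $j$ elements is at most $\binom kj(k/n)^j$. Let $W$ count the events $\mathcal E_I$ that occur. By (\ref{conv}) and (\ref{n}), with $C_1$ large,
$$
\frac{\E W^2}{(\E W)^2}\le1+\frac{(k/n)^k}p+C\sqrt d\,e^{t_0}\sum_{j=1}^{k-1}\binom kj\Bigl(\frac kn\Bigr)^je^{L_j+\bar\jmath D/256}
\le\frac32+C\sqrt d\,e^{t_0}\,\Xi.
$$
Thus $P(W>0)\ge1/2$ if $k\le d^{2/3}$, and $P(W>0)\ge e^{-Ck/D}$ otherwise.

In the second case we use Gaussian concentration. The function
$$
\Psi=\min_I\Bigl(\Bigl|\sum_IG_i\Bigr|-h_0\sum_I|G_i|\Bigr)
$$
is $2\sqrt k$-Lipschitz, so it falls at least $t$ below its median with probability at most $e^{-t^2/(8k)}$. By (\ref{close}), $P(\Psi\le0)\ge e^{-Ck/D}$. The median is therefore at most $Ck/\sqrt D$. In this case $\log n=O(d^{1/3})$, so with probability at least $3/4$ all the $|G_i|$ are at least $\sqrt d/2$.

Recall that $\sqrt x\ge1/(2\sqrt k)$. In both cases we conclude that, with probability at least $1/4$, some $I$ satisfies $|\sum_IG_i|\le h\sum_I|G_i|$ with $h=\sqrt x\,(1+C/D)$. The point $\sum_IG_i\big/\sum_I(|G_i|/R_i)$ then lies in $\conv(X_i:i\in I)\cap hB_d$.

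\emph{Step 4: covering the point.} A closed half-space containing a point of $hB_d$ has probability at least $1-F(h)$. For $t\in[h,h+1/(dh)]$ we have $t^2=x+O(1/d)$. So by (\ref{f}) and (\ref{s}),
$$
1-F(h)\ge\frac{c(1-x)^{d/2}}{h\sqrt d}\ge\frac{cd}N.
$$
We apply a theorem of Hayakawa, Lyons and Oberhauser \cite[Theorem 14]{HLO}: if every closed half-space containing a given point of $\R^d$ has probability at least $\delta$, then the hull of $\lceil3d/\delta\rceil$ independent points contains that point with probability greater than $1-2^{-d}$. Thus, with probability at least $1/2$, the hull of $O(N)$ new points contains the point found in Step 3. Then $(X_i)_{i\in I}$ does not span a face. This gives the required $n_0$.

\emph{Step 5: the case $D<D_0$.} If $d\ge2D_0$, apply the result to $k'=\lfloor d/D_0\rfloor$. Here $2\le k'<k$, $A_{n,k}\subseteq A_{n,k'}$ and $N(d,k')=O(d)=O(N)$. If $d<2D_0$, then with probability at least $1/4$ a bounded number of points contains two at an angle of at least $2\pi/3$. Their segment meets $\frac12B_d$. Since $1-F(1/2)\ge c$, the argument of Step 4 applies. \eop

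For fixed $k$ the constants can be found exactly. Put $\psi(\theta)=(1-r^{\theta d})/(1-r^d)$. This number lies between $\theta$ and $1$, and it tends to $1$ if $r$ is fixed and $d\to\infty$.

\begin{Th}
Fix $k\ge2$ and put
$$
c_k=\frac{\sqrt{k/\pi}\;\lambda^{(\kappa+1)/2}}{k!\,(k-1)^{k/2}(\kappa-k)}\Bigl(\frac e{\sqrt{2\pi}}\Bigr)^{\kappa-k},\qquad
\Lambda=c_k\,\psi(q)^{\kappa-k}\,\psi\Bigl(q\frac{k-1}k\Bigr)^k\Bigl(\frac n{d^\sigma q^{d/2}}\Bigr)^\kappa.
$$
Then $P(A_{n,k})-e^{-\Lambda}\to0$ as $d\to\infty$, uniformly in $n\ge1$ and $0\le r<1$.
\end{Th}
\textsc{Proof.} Constants may now depend on $k$. By Theorem 1 it is enough to consider sequences $r=r(d)$ and $n=n(d)$ with $n/N$ bounded away from $0$ and $\infty$. Then $\Lambda$ is also bounded away from $0$ and $\infty$. If $t\to\kappa^{-1/2}$ and $\theta_d\to\theta>0$, then
\begin{equation}\label{psi}
\frac{1-s(t)^{\theta_dd}}{1-r^d}\sim\psi(q\theta).
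\end{equation}
To see this, pass to a subsequence on which $d(1-r)$ tends to infinity or is bounded. In the first case both sides tend to $1$. In the second, $\log s(t)\sim q\log r$.

\emph{Step 1: the radius of $K$.} Define $a>0$ by
\begin{equation}\label{a}
(1-a^2)^{d/2}=\sqrt{\frac{2\pi}\lambda}\;\frac{d^{3/2}}{e\,\psi(q)\,n}.
\end{equation}
Then $a^2=1/\kappa+O(d^{-1}\log d)$, whence $\omega(a^2)^{d/2}\sim\omega_*^{d/2}$. We claim that $Y=(\rho/a)^m$ satisfies
\begin{equation}\label{Y}
\E|Y-1|\to0.
\end{equation}

Let $t\to\kappa^{-1/2}$ and $y\ge0$. By (\ref{f}), (\ref{s}) and (\ref{psi}), the quotient $f(t+y\frac{1-t^2}{td})/f(t)$ tends to $e^{-y}$ and is at most $Ce^{-y/2}$. Consequently
$$
1-F(t)\sim\psi(q)\sqrt{\frac\lambda{2\pi d}}\,(1-t^2)^{d/2},\qquad\mu(t)-t\sim\frac{1-t^2}{td}.
$$
Also $1-F(t)=(1-t^2)^{d/2}e^{o(d)}$ for each fixed $t\in(0,1)$. Since $nU/d\to1$ in probability, we get $T\to\kappa^{-1/2}$ and then $(1-T^2)^{d/2}\sim e(1-a^2)^{d/2}$ in probability. So both $\mu(T)^2$ and $T'=T^2+2(1-T^2)/(m+1)$ equal $a^2+o(1/d)$ in probability.

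We have $a^d\sim\omega_*^{d/2}(1-a^2)^{-\lambda d/2}$, so (\ref{mu}) and (\ref{a}) give $(\mu(T)/a)^m\le C(d/(nU))^\lambda$. By (\ref{U}), each fixed moment of this variable stays bounded. On $\{T>0\}$ Bernoulli's inequality gives $\frac m2(T'/a^2-1)\le(\mu(T)/a)^m+C$. These bounds provide uniform integrability in Statement 2, and we obtain
$$
\E Y\to1,\qquad\limsup\E\Bigl[Y\cdot\frac m2\Bigl(\frac{\rho^2}{a^2}-1\Bigr)\Bigr]\le0.
$$
As $\log Y\le\frac m2(\rho^2/a^2-1)$, it follows that $\limsup\E(Y\log Y-Y+1)\le0$. The function $y\log y-y+1$ is convex, nonnegative and vanishes only at $1$. This proves (\ref{Y}).

\emph{Step 2: the distribution of $H$.} Put $\theta=(k-1)/k$. We first show that, uniformly in $0\le s<1$,
\begin{equation}\label{Q}
Q(s)\sim(1-s^{\theta d})^k.
\end{equation}
On $(B_{k-1})^k$ the volume $\Delta$ attains its maximum $\Delta_*$ exactly at the regular simplices inscribed in the unit sphere. Write $y_i=t_iu_i$ with $|u_i|=1$. At these simplices $\partial\log\Delta/\partial\log t_i=\theta$, by symmetry and homogeneity. Given a small $\varepsilon>0$, choose $\delta\in(0,\varepsilon)$ so that these derivatives are within $\varepsilon$ of $\theta$ on the set $\Omega$ where $(u_i)$ is within $\delta$ of a regular configuration and all $t_i>1-\delta$.

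On $\Omega$ the function $\Delta^m$ lies between the two products $\Delta(u_1,\ldots,u_k)^m\prod t_i^{m(\theta\pm\varepsilon)}$. Its integral over $\Omega\cap\{\min t_i\ge s\}$ is therefore
$$
(1+O(\varepsilon)+o(1))\,M_d\,(1-s^{\theta d})^k,
$$
where $M_d=\Delta_*^me^{o(d)}$ does not depend on $s$. The rest of $\{\min t_i\ge s\}$ has measure $O((1-s)^k)$, and on it $\Delta/\Delta_*$ is bounded away from $1$. Its relative contribution is exponentially small, uniformly in $s$. Dividing by the integral for $s=0$ proves (\ref{Q}). The same estimate shows that $\nu$ conditioned on $\min|y_i|\ge s$ concentrates at the regular simplices, uniformly in $s$.

Let $\Phi(h)=P(H\le h)$ and $h\to\kappa^{-1/2}$. The function $t^{m-1}(1-t^2)^\beta$ is log-concave, and its logarithmic derivative at $h$ is asymptotic to $d(\kappa-k)/(\lambda h)$. Integrate the density of Statement 3, using (\ref{psi}), (\ref{Q}) and the upper bound in that statement for dominated convergence. We find
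\begin{equation}\label{Phi}
\Phi(h)\sim\frac{\lambda b}{\kappa-k}\,\psi(q\theta)^k\,h^m(1-h^2)^\beta,
\end{equation}
and we also find that $H\to\kappa^{-1/2}$ in probability given $H\le h$. Next,
$$
a^m(1-a^2)^\beta\sim\lambda^{(k-1)/2}\omega_*^{d/2}(1-a^2)^{-(\kappa-k)d/2}.
$$
Substituting (\ref{b}) and (\ref{a}) into (\ref{Phi}), we arrive at $\binom nk\Phi(a)\sim\Lambda$.

\emph{Step 3: replacing $K$ by a ball.} The probability that exactly one of the events $Z\in K$ and $H\le a$ occurs is at most
$$
P(0\notin K)+\E|\Phi(\rho)-\Phi(a)|.
$$
By Wendel's formula \cite{W}, the first term equals $2^{1-\ell}\sum_{i<m}\binom{\ell-1}i\le2^{1-\ell}n^d=o(n^{-k})$. If $\rho>a$, then Statement 3 and (\ref{Phi}) give
$$
\Phi(\rho)-\Phi(a)\le b(1-a^2)^{\beta-k}(\rho^m-a^m)\le C\Phi(a)(Y-1).
$$
The variable $(1-\Phi(\rho)/\Phi(a))_+$ is bounded, and it tends to $0$ in probability by (\ref{Y}) and (\ref{Phi}). Hence the second term is $o(\Phi(a))=o(n^{-k})$.

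Let $H_I$ be the distance from the origin to the affine hull of $(X_i)_{i\in I}$. Summing over all $k$-sets $I$ and using (\ref{face}), we get
$$
P(A_{n,k})=P(H_I>a\ \text{for all}\ I)+o(1).
$$

\emph{Step 4: Poisson approximation.} Take the matrices $\Sigma_j$ and the numbers $L_j$ with $x=1/\kappa$. Then (\ref{conv}) still holds, and $\det\Sigma_k=q^{-k}$, so $n=e^{L_k/k+o(d)}$. For $i,i'\le k$ we have $\langle X_i,X_{i'}\rangle=H^2+(1-H^2)\langle y_i,y_{i'}\rangle$. By Statement 3 and Step 2, this Gram matrix tends to $\Sigma_k$ in probability given $H\le a$.

Let $\mathcal F_I$ be the event that $H_I\le a$ and that the Gram matrix of $(X_i)_{i\in I}$ is entrywise within $\delta_d$ of $\Sigma_k$. If $\delta_d\to0$ slowly enough, then $P(\mathcal F_I)\sim\Phi(a)$. So the number $W$ of events $\mathcal F_I$ that occur satisfies $\E W\sim\Lambda$ and $P(A_{n,k})=P(W=0)+o(1)$.

Let $|I\cap I'|=j$ with $0<j<k$. Condition on the points of $I'$, and reveal the points of $I$ one at a time, the common ones first. For $j\le i<k$, consider the squared distance from the unit direction of the $(i+1)$-th point to the linear span of the first $i$ points. Its conditional distribution is ${\rm Beta}(\frac{d-i}2,\frac i2)$. On $\mathcal F_I$ it is at most $\det\Sigma_{i+1}/\det\Sigma_i+o(1)$, and this has conditional probability at most $e^{L_i-L_{i+1}+o(d)}$. By (\ref{conv}),
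$$
n^{k-j}P(\mathcal F_I\mid\mathcal F_{I'})\le e^{L_j-jL_k/k+o(d)}\to0.
$$
Each $\mathcal F_I$ is independent of the family of events indexed by sets disjoint from $I$. The Chen--Stein bound \cite[Theorem 1]{AGG} therefore gives
$$
|P(W=0)-e^{-\E W}|\le\sum_{I\cap I'\ne\emptyset}P(\mathcal F_I)P(\mathcal F_{I'})
+\sum_{I\cap I'\ne\emptyset,\ I\ne I'}P(\mathcal F_I\cap\mathcal F_{I'}).
$$
The first sum is $O(1/n)$, and the second tends to $0$ by the preceding estimate. \eop

To compare these results with (\ref{old}), we restate them as estimates for the number of points.

\begin{Sl}
Let $d\ge3$, $0\le r<1$ and $0<\alpha<1$. For $2\le k\le d$ let $n_k$ be the largest $n$ with $P(A_{n,k})>1-\alpha$.
\begin{enumerate}
\item[\rm 1.] If $n<0.67\,(d-1)^{3/4}\sqrt{\alpha2^d}$, then $P(A_{n,1})>1-\alpha$.
\item[\rm 2.] If $2\le k\le d$, then $c\,\alpha^{1/\kappa}N\le n_k\le CN\log\frac2{1-\alpha}$, with absolute constants $c,C>0$.
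\item[\rm 3.] If $k\ge2$, $r$ and $\alpha$ are fixed and $d\to\infty$, then $n_k\sim\bigl(c_k^{-1}\log\frac1{1-\alpha}\bigr)^{1/\kappa}d^\sigma q^{d/2}$. In particular,
$$
n_2\sim\Bigl(\frac{3\pi^2}{16e^3}\log\frac1{1-\alpha}\Bigr)^{1/5}d\,\Bigl(\frac54\Bigr)^{d/2}.
$$
\end{enumerate}
\end{Sl}
\textsc{Proof.} For the first two claims, solve the inequalities of Theorem 1 for $n$, noting that $0.67^2<\sqrt{2\pi}/(2e)$ and $n_k\ge1$. The third follows from Theorem 2, because the factors $\psi$ tend to $1$ for fixed $r$. For $k=2$ we have $\kappa=5$, $\sigma=1$ and $c_2=16e^3/(3\pi^2)$. \eop

The quotient of the bound in part 1 by the bound (\ref{old}) exceeds $1$ for every $d\ge3$ and tends to infinity. By \cite{BF}, the exponent $3/4$ cannot be raised in a bound valid for all $r$. If $k\to\infty$ and $k=o(d)$, then $\log(N/d)\sim d/(2ek)$, in agreement with the sufficient condition of \cite{DT} for Gaussian points.

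\begin{thebibliography}{99}

\bibitem{AGG} R.~Arratia, L.~Goldstein, L.~Gordon. Two moments suffice for Poisson approximations: the Chen--Stein method. Ann. Probab. 17 (1989), 9--25.

\bibitem{BF} I.~B\'ar\'any, Z.~F\"uredi. On the shape of the convex hull of random points. Probab. Theory Related Fields 77 (1988), 231--240.

\bibitem{DT} D.\,L.~Donoho, J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc. 22 (2009), 1--53.

\bibitem{Ef} B.~Efron. The convex hull of a random set of points. Biometrika 52 (1965), 331--343.

\bibitem{GT} A.\,N.~Gorban, I.\,Y.~Tyukin. Stochastic separation theorems. Neural Networks 94 (2017), 255--259.

\bibitem{GGT} B.~Grechuk, A.\,N.~Gorban, I.\,Y.~Tyukin. General stochastic separation theorems with optimal bounds. arXiv:2010.05241.

\bibitem{HLO} S.~Hayakawa, T.~Lyons, H.~Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.

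\bibitem{KTT} Z.~Kabluchko, D.~Temesvari, C.~Th\"ale. Expected intrinsic volumes and facet numbers of random beta-polytopes. Math. Nachr. 292 (2019), 79--105.

\bibitem{KTZ} Z.~Kabluchko, C.~Th\"ale, D.~Zaporozhets. Beta polytopes and Poisson polyhedra: $f$-vectors and angles. Adv. Math. 374 (2020), 107333.

\bibitem{LV} L.~Lov\'asz, S.~Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures Algorithms 30 (2007), 307--358.

\bibitem{RM} H.~Ruben, R.\,E.~Miles. A canonical decomposition of the probability measure of sets of isotropic random points in $\R^n$. J. Multivariate Anal. 10 (1980), 1--18.

\bibitem{SW} R.~Schneider, W.~Weil. Stochastic and Integral Geometry. Springer, 2008.

\bibitem{S} S.\,V.~Sidorov. On the $1$-convexity of random points in the $d$-dimensional spherical layer. arXiv:1806.04732.

\bibitem{SZ} S.\,V.~Sidorov, N.\,Yu.~Zolotykh. Linear and Fisher separability of random points in the $d$-dimensional spherical layer. arXiv:2002.01306.

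\bibitem{W} J.\,G.~Wendel. A problem in geometric probability. Math. Scand. 11 (1962), 109--111.

\end{thebibliography}

\end{document}
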